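# Certified Learned Bounds on Bayesian Estimation Error for Unknown Measurement Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned Bayesian Cramér–Rao bound approximates a lower bound on estimation error, but it need not be one. We determine when data can give a true lower bound. The data are $N$ values of a $d$-dimensional parameter, each with $m$ measurements from an alphabet of size $K\ge d+2$. The target is the minimum mean square error (MMSE) with $n$ measurements, where $n$ may far exceed $m$. We construct a learned bound that holds with prescribed confidence for every prior and every measurement distribution. At regular models it is asymptotically equal to the MMSE when $m\ge2$ and $N\gg K(n/m)^2+n^{d/4}$. This condition is sharp. If $N$ is of smaller order, or if $m=1$ and $N$ is arbitrary, no valid method retains a constant fraction of the MMSE. For fixed $K$ we also determine the largest certifiable bound beyond this threshold. For unquantized measurements with unknown noise nothing can be certified, but a known Gaussian noise floor restores the same sample complexity up to a subpolynomial factor.

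## I. Introduction

A lower bound on mean square error tells a designer when further work on an estimator cannot help. The Bayesian Cramér–Rao bound (BCRB) [2] is the standard such bound. Evaluating it requires the prior and the measurement distribution, which are often unknown.

Several methods therefore learn a bound from data, using normalizing flows [3] or a learned prior score [4], [5]. Habi, Messer and Bresler [1] learn both the prior and the measurement scores from $N$ parameter values with $m$ measurements each. Their learned BCRB (LBCRB) can be evaluated for any number $n$ of measurements, and it is strongly consistent when the true scores are realizable. A consistent estimate can nevertheless exceed the error of a real estimator. The first open direction in [1] is to make the learned bound a valid lower bound.

Earlier results do not settle this question. The MMSE lower bounds of Diaz, Kairouz and Sankar [6] involve a smoothness constant of the unknown distribution. Donoho [7] showed that Fisher information has no nontrivial distribution-free upper confidence bound. Müller, Luo and Barber [8] give distribution-free lower bounds on risk, and identify a birthday-type barrier to them; see also [9]. Their bounds use examples of the estimation task itself, which here means $n\le m$. Repeated samples are known to help in testing collections of distributions [10], [11] and in detecting errors of a conditional model [12]. To our knowledge, no earlier method gives an assumption-free and asymptotically exact bound for $n>m$, and the amount of data required was unknown.

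This paper answers both questions. Its contributions are as follows.

- We turn any learned probabilistic model into a lower bound on the MMSE. The bound is valid at finite $N$, for all $n$ at once, with no assumption on the true model or the training (Theorem IV.2).
- We prove that an asymptotically exact valid bound has sample complexity
$$N\asymp K(n/m)^2+n^{d/4}\qquad(m\ge2),$$
and that none exists for $m=1$ (Theorem V.2). The converse holds at every regular model and against every method.
- For fixed $K$ we determine the largest certifiable bound for all $m$ and $n$, up to constants (Theorem V.3). Fully learned bounds attain these limits over a smoothness class (Corollary V.4).
- We treat unquantized measurements with and without a noise floor (Proposition V.5 and Theorem V.6).

Section II gives the background. Sections III and IV present and derive the bound. Section V states the limits of certification, Section VI gives examples, and Section VII concludes. The remaining proofs are in the appendices.

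## II. Notation and Background

### A. Notation

We write $|\cdot|$ for the Euclidean norm, $H^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$, and $\chi^2(p\|q)=\sum_xp(x)^2/q(x)-1$. With TV denoting total variation distance, we use the standard inequalities
$$\mathrm{TV}(p^{\otimes n},q^{\otimes n})^2\le nH^2(p,q)\le n\chi^2(p\|q).$$

Fix $\delta\in(0,1/4]$ and put $\alpha=\delta/3$. Positive constants $c,C$ depend only on $d$, $\delta$ and the regularity constant $\Lambda$ below. They may also depend on $K$ where $K$ is declared fixed.

### B. Estimation Problem

A *model* $(\pi,p)$ consists of a prior $\pi$ on $\Theta=[0,1]^d$ and a measurable family of distributions $p_\theta$ on $\{1,\dots,K\}$. The data set $\mathcal D$ consists of $N$ independent records
$$(\theta_i,X_{i1},\dots,X_{im}),\qquad \theta_i\sim\pi,\quad X_{ij}\mid\theta_i\overset{\text{iid}}{\sim}p_{\theta_i}.$$
The quantity to be bounded is
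$$\mathrm{mmse}_n=\inf_g\mathbb E|\theta-g(X_1,\dots,X_n)|^2 .$$
Under its usual conditions, the BCRB gives $\mathrm{mmse}_n\ge\mathrm{Tr}\,[(nF_M+F_P)^{-1}]$, where $F_M$ and $F_P$ are the measurement and prior information matrices. For a fixed model with $F_M\succ0$, the right side has order $1/n$.

Validity will be required at all models. Tightness will be assessed at the following ones.

**Definition II.1 (Regular model).** Let $\Lambda\ge1$. A model is *regular* if:

1. $\pi$ has a density bounded by $\Lambda$.
2. $p_\theta(x)\ge1/(\Lambda K)$ for all $\theta,x$.
3. $\chi^2(p_\theta\|p_{\theta'})\le\Lambda^2|\theta-\theta'|^2$.
4. Some map $\phi$ from the alphabet to a Euclidean unit ball satisfies $|\theta-\theta'|\le\Lambda|\mathbb E_\theta\phi-\mathbb E_{\theta'}\phi|$.

For fixed $K$, conditions 2–4 say that $\theta\mapsto p_\theta$ is positive and bi-Lipschitz. Regular models satisfy $c/n\le\mathrm{mmse}_n\le C/n$ (Appendix A).

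## III. Certified Learned Bound: Overview

Let $m,N\ge2$. The bound is computed in three steps.

**1) Learning step.** Partition $\Theta$ into cubic cells of side $h$, and let $[\theta]$ be the center of the cell containing $\theta$. On separate data, and by any method, fit positive cell probabilities $w$ and positive measurement distributions $q_{[\theta]}$. We call $(w,q)$ the *reference*.

**2) Checking step.** Given $N$ groups of $m$ symbols and distributions $q_1,\dots,q_N$ with all entries at least $1/\kappa$, define
$$U=\frac1{Nm(m-1)}\sum_{i}\sum_{j\ne l}\frac{\mathbf 1\{X_{ij}=X_{il}\}}{q_i(X_{ij})}-1,\qquad \lambda=\frac1m\sqrt{\frac\kappa N},$$
$$V(x)=\frac{4x}{Nm}+4\lambda x^{3/2}+4\lambda^2(1+x),$$
$$u=\sup\Big(\{0\}\cup\{x\ge0:\ x-U\le\sqrt{V(x)/\alpha}\}\Big).\tag{1}$$
Apply (1) twice.

- Apply it to the measurements, with $q_i=q_{[\theta_i]}$ and $\kappa=1/\min q$. Call the results $u_M,\lambda_M$.
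- Apply it to $[\theta_1],\dots,[\theta_N]$, regarded as one group of $N$ symbols, with distribution $w$ and $\kappa=1/\min w$. Call the results $u_P$ and $\lambda_P=\sqrt\kappa/N$.

Set
$$t_N=\sqrt{\frac{\log(2/\alpha)}{2N}},\qquad \tau_n=\sqrt{nu_M}+\sqrt{u_P}+t_N .$$

**3) Evaluation step.** Draw a cell center $\vartheta$ from $w$, and $n$ measurements from $q_\vartheta$. In this known model, let
$$R_n(b)=\inf_g\mathbb E\min\{|\vartheta-g(X_1,\dots,X_n)|^2,\ b\}.$$
The certified learned bound is
$$L_n=\Big(\sqrt{\sup_{b\ge0}\,[R_n(b)-b\tau_n]}-\sqrt d\,h\Big)_+^2.\tag{2}$$

## IV. Derivation of the Bound

> **Problem Statement.** A *certificate* is a function $L(\mathcal D)\ge0$ such that $\mathbb P(L>\mathrm{mmse}_n)\le\delta$ under every model. At a given model $(\pi,p)$, determine the largest certifiable value
> $$L^*=\sup\{\ell:\ \text{some certificate has }\mathbb P_{\pi,p}(L\ge\ell)\ge1-\delta\},$$
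> and attain it from data.

Always $L^*\le\mathrm{mmse}_n$. The certificate in the supremum may be designed with $(\pi,p)$ in mind, so an upper bound on $L^*$ applies to every method.

The checking step rests on the following property of the weighted collision count, proved in Appendix B.

**Lemma IV.1.** Let the groups be independent, with group $i$ drawn i.i.d. from an arbitrary $p_i$. Put $\bar\chi=N^{-1}\sum_i\chi^2(p_i\|q_i)$. Then $\mathbb P(\bar\chi\le u)\ge1-\alpha$. If $\lambda<\alpha/64$, then also $\mathbb Eu\le C(\bar\chi+\lambda)$.

**Theorem IV.2 (Validity).** For every model and every reference independent of $\mathcal D$,
$$\mathbb P\big(L_n\le\mathrm{mmse}_n\text{ for all }n\ge1\big)\ge1-\delta .$$

*Proof.* Let $H_\theta=H(p_\theta,q_{[\theta]})$, and let $\pi_h$ be the law of $[\theta]$. Each of the following holds with probability at least $1-\alpha$:

- $N^{-1}\sum_iH_{\theta_i}^2\le u_M$, by Lemma IV.1 conditionally on the $\theta_i$.
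- $\chi^2(\pi_h\|w)\le u_P$, by Lemma IV.1.
- The empirical and true distribution functions of $H_\theta$ differ by at most $t_N$. This is the Dvoretzky–Kiefer–Wolfowitz inequality, which bounds the probability of a deviation above $t$ by $2e^{-2Nt^2}$ [18].

Suppose all three hold. The TV distance between the law of $([\theta],X_1,\dots,X_n)$ and the reference law is at most
$$\sqrt{u_P}+\mathbb E_\pi\min\{1,\sqrt nH_\theta\}\le\sqrt{u_P}+t_N+\frac{\sqrt n}N\sum_iH_{\theta_i}\le\tau_n .$$
Hence every estimator $g$ satisfies $\mathbb E|[\theta]-g|^2\ge R_n(b)-b\tau_n$ for every $b$. Since $|\theta-[\theta]|\le\sqrt d\,h$, Minkowski's inequality gives the claim. ∎

## V. Theoretical Results

### A. Tightness and Sample Complexity

In this subsection $n\to\infty$ with $d,\Lambda,\delta$ fixed. The numbers $N,m,K$ and the regular model may all vary with $n$. Define the errors of the reference by
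$$\chi_M=\int\chi^2(p_\theta\|q_{[\theta]})\,d\pi,\qquad\chi_P=\chi^2(\pi_h\|w).$$

**Theorem V.1 (Tightness).** If $n(h^2+\chi_M+\lambda_M)+\chi_P+\lambda_P\to0$ in probability, then $L_n\ge(1-o_{\mathbb P}(1))\,\mathrm{mmse}_n$.

In this regime $L_n$ is asymptotically at least as large as the BCRB or any other lower bound. In particular, the minimum of $L_n$ and the trace of the LBCRB is always valid, and it retains the relative accuracy of the LBCRB.

**Theorem V.2 (Sample complexity).** Let $K\ge d+2$, and define
$$N_*=\begin{cases}K(n/m)^2+n^{d/4},&m\ge2,\\ \infty,&m=1.\end{cases}$$
Along every sequence of regular models:

(a) If $N/N_*\to\infty$, then $L^*/\mathrm{mmse}_n\to1$.

(b) If $N/N_*\to0$, then $L^*/\mathrm{mmse}_n\to0$.

These theorems are proved in Appendices B and E. They show that a learned bound can be extrapolated with a guarantee up to
$$n\asymp\min\{m\sqrt{N/K},\ N^{4/d}\},$$
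and no further. They also give a rule for collecting data. For fixed $K$ and $d<8$, the total cost $mN_*$ is smallest at $m\asymp n^{1-d/8}$, where it has order $n^{1+d/8}$.

### B. The Largest Certifiable Bound

Now fix $K$ and put $k=K-1$. Define
$$\varepsilon=\begin{cases}(m^2N)^{-1/4},&m\ge2,\\1,&m=1,\end{cases}\qquad M(\sigma)=\sigma^{-d}\max\{1,\varepsilon/\sigma\}^{k-d}.$$
The data confine the measurement distributions to a tube of radius about $\varepsilon$ around a $d$-dimensional surface. Up to constants, $M(\sigma)$ is the covering number of this tube at scale $\sigma$. Let $\rho_N\in(0,1]$ solve $M(\rho_N)=N^2$, and put $\rho=\max\{n^{-1/2},\rho_N\}$.

**Theorem V.3.** There is a constant $N_0$ such that, at every regular model and for all $N\ge N_0$ and $m,n\ge1$,
$$c\,M(\rho)^{-2/d}e^{-Cn\rho^2}\ \le\ L^*\ \le\ C\,M(\rho)^{-2/d}e^{-cn\rho^2}.\tag{3}$$

The proof is in Appendix D. As long as $M(n^{-1/2})\le N^2$, the theorem reads as follows.

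| Data set | Order of $L^*$ |
|---|---|
| $m\ge2$, $\ n\le m\sqrt N$ | $n^{-1}$ |
| $m\ge2$, $\ n>m\sqrt N$ | $n^{-1}(m\sqrt N/n)^{(K-1-d)/d}$ |
| $m=1$ | $n^{-(K-1)/d}$ |

Once this value falls to order $N^{-4/d}$, the decay becomes exponential in $n$.

The converse comes from a hidden code. A perturbation of $p_\theta$ that is too small to detect in $\mathcal D$ can carry the fine digits of $\theta$ to an estimator with $n$ measurements. We build this code by combining quantization index modulation [13] and the growing guard spaces of Taherzadeh and Khandani [14] with unbiased random rounding.

*Remark 1.* The converses remain true if validity is required only at $C^\infty$ models satisfying the BCRB conditions. Such models approximate, in total variation, every model whose prior has a density. Both the law of $\mathcal D$ and $\mathrm{mmse}_n$ converge under this approximation, so validity passes to the limit. The proofs use only priors with densities.

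*Remark 2.* The necessity of $K(n/m)^2$ records and the impossibility for $m=1$ hold even when the prior is known, since their proofs do not change it.

### C. Fully Learned Certificates

Fix $K$. Let $\mathcal S$ be the class of regular models for which the prior density is $\Lambda$-Lipschitz and at least $1/\Lambda$, and the derivatives of $p_\theta$ up to order four are bounded by $\Lambda$.

**Corollary V.4.** Given $N$ further records for training, Theorem V.2(a) and the lower estimate in (3) are each attained throughout $\mathcal S$ by a certificate that does not depend on the model. These certificates remain valid outside $\mathcal S$.

The proof is in Appendix E.

### D. Unquantized Measurements

Let the measurements lie in $\mathbb R^k$, with $k>d$ fixed. The birthday argument of [8], [9] shows that knowing the physical map is not enough.

**Proposition V.5.** Let $X=\mathcal M(\theta)+W$, where $\pi$ and the injective Lipschitz map $\mathcal M$ are known, and $W$ is independent of $\theta$. Suppose $L$ is valid for every noise law. Then $\mathbb P(L>0)\le\delta$ whenever $W$ has a density, for all $N,m,n$.

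A known noise floor changes the answer. Let $\mathcal G$ be the class of models with $X=Y+Z$. Here $Z$ is independent standard Gaussian noise, $|Y|\le B$ for a fixed $B$, and the prior and the law of $Y$ given $\theta$ are arbitrary. Define $L^*$ by requiring validity over $\mathcal G$.

**Theorem V.6.** Fix a model in $\mathcal G$ with $|Y|\le B/2$, prior density at most $\Lambda$, and
$$H(p_\theta,p_{\theta'})\le\Lambda|\theta-\theta'|,\qquad|\theta-\theta'|\le\Lambda|\mathbb E_\theta X-\mathbb E_{\theta'}X|.$$
Let $m\ge2$, $n\to\infty$ and $N_*=(n/m)^2+n^{d/4}$.

(a) If $N\ge n^\gamma N_*$ for some fixed $\gamma>0$, then $L^*/\mathrm{mmse}_n\to1$.

(b) If $N/N_*\to0$, then $L^*/\mathrm{mmse}_n\to0$.

Both results are proved in Appendix F.

## VI. Measurement Model Examples

### A. One-Bit Quantization

Consider $X=\mathrm{sign}(A\theta+W+b\mathbf 1)$, as in [1], with a bounded prior density on $\Theta$. Let $A$ have full column rank and let $W$ be nondegenerate Gaussian noise, possibly correlated. The probabilities $p_\theta$ are smooth and positive, and $\theta\mapsto\mathbb E_\theta X$ is bi-Lipschitz. The model is therefore regular for some $\Lambda$.

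Take one parameter and two sensors, so that $K=4$. The MMSE has order $1/n$. With $m=1$, no amount of data certifies more than order $n^{-3}$. With $m=2$, the MMSE is certified asymptotically exactly for $n\ll\sqrt N$. The best certificate then has order $N/n^3$ for $\sqrt N\le n\le N^{5/3}$.

### B. Frequency Estimation

Let $X_t=\cos(\theta t)+W_t$ for $t=0,\dots,k-1$, with $k\ge2$ and a bounded prior density on a compact subinterval of $(0,\pi)$. If the ambient noise is entirely unknown, Proposition V.5 rules out certification. If it is a bounded unknown disturbance plus Gaussian receiver noise of known variance, Theorem V.6 applies after rescaling.

## VII. Conclusions

A learned bound can be both valid without assumptions and asymptotically exact. This requires repeated measurements at each parameter value and about $K(n/m)^2+n^{d/4}$ records. With less data, no training or model selection procedure supplies such a guarantee.

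Our results concern the amount of data. We have not optimized the constants, and direct evaluation of (2) has a cost exponential in $d$. Efficient evaluation and the limit of $L^*/\mathrm{mmse}_n$ when $N\asymp N_*$ remain open.

## Appendix A. Properties of Regular Models

Let $\bar\phi$ be the empirical mean of $\phi$ over $n$ measurements. Define the *pilot estimator* $\hat\theta$ as a minimizer of $|\bar\phi-\mathbb E_{\theta'}\phi|$ over $\theta'\in\Theta$. Then $|\hat\theta-\theta|\le2\Lambda|\bar\phi-\mathbb E_\theta\phi|$.

The mean of $n$ independent centered Euclidean vectors of norm at most 2 has norm at least $t$ with probability at most $2e^{-nt^2/8}$ [19]. Therefore
$$\mathbb P_\theta(|\hat\theta-\theta|\ge t)\le Ce^{-cnt^2},\qquad\mathbb E_\theta|\hat\theta-\theta|^4\le C/n^2.\tag{4}$$
In particular, $\mathrm{mmse}_n\le C/n$.

**Lemma A.1.** Consider any model and a grid of side $h$. Suppose $G_1,\dots,G_J\subset\Theta$ together have prior mass at least $3/4$, and each set $\{p_\theta:\theta\in G_j\}$ has Hellinger diameter at most $\sigma\le1$. Suppose also that every union of at most $2^dJ$ cells has mass at most $1/4$. Then $\mathrm{mmse}_n\ge h^2e^{-2n\sigma^2}/16$.

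*Proof.* Let $r(\theta)$ be the risk of an estimator. For $\theta,\theta'\in G_j$ with $|\theta-\theta'|\ge h$, Le Cam's two-point argument gives
$$r(\theta)+r(\theta')\ge\frac{h^2}2\sum\min\{p_\theta^{\otimes n},p_{\theta'}^{\otimes n}\}\ge\frac{h^2}4\Big(1-\frac{\sigma^2}2\Big)^{2n}\ge\frac{h^2}4e^{-2n\sigma^2}.$$
The points of $G_j$ with risk below $h^2e^{-2n\sigma^2}/8$ are thus pairwise closer than $h$, so they meet at most $2^d$ cells. Removing these points for all $j$ leaves mass at least $1/2$. ∎

For a regular model, take the $G_j$ to be $J\le Cn^{d/2}$ cubes of diameter at most $1/(\Lambda\sqrt n)$. Take $\sigma=n^{-1/2}$ and $h$ a small multiple of $n^{-1/2}$. This gives $\mathrm{mmse}_n\ge c/n$.

**Lemma A.2.** At a regular model, for every $T\ge1$,
$$\inf_g\mathbb E\min\{|\theta-g|^2,T/n\}\ge\mathrm{mmse}_n-\frac C{n\sqrt T}.$$

*Proof.* Put $b=T/n$. It suffices to consider $g$ with truncated risk at most $C/n$. Let $g'=g$ if $|g-\hat\theta|\le\sqrt b/2$, and $g'=\hat\theta$ otherwise. Let $E$ be the event that $g$ or $\hat\theta$ is farther than $\sqrt b/4$ from $\theta$. Markov's inequality gives $\mathbb P(E)\le C/T$. Moreover,
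$$|g'-\theta|^2\le\min\{|g-\theta|^2,b\}+4|\hat\theta-\theta|^2\mathbf 1_E .$$
Indeed, if $|g-\hat\theta|>\sqrt b/2$, then $E$ holds and $g'=\hat\theta$. Otherwise, $|g-\theta|>\sqrt b$ implies both $E$ and $|g-\theta|\le2|\hat\theta-\theta|$. Take expectations, and apply Cauchy–Schwarz with (4). ∎

## Appendix B. Proofs of Lemma IV.1 and Theorem V.1

*Proof of Lemma IV.1.* Consider one group, and write $r=p/q$ and $\chi=\chi^2(p\|q)$. The kernel $\mathbf 1\{x=x'\}/q(x)$ has mean $1+\chi$. Its second moment is $\sum r^2\le\kappa(1+\chi)$. Its conditional mean given $x$ is $r(x)$, whose variance is at most
$$\sum qr(r-1)^2\le\chi\max r\le\chi(1+\sqrt{\kappa\chi}).$$
By the variance formula for U-statistics, the group average has variance at most
$$4\chi(1+\sqrt{\kappa\chi})/m+4\kappa(1+\chi)/m^2.$$
Since $\sum_i\chi_i^{3/2}\le(N\bar\chi)^{3/2}$, we obtain $\mathbb EU=\bar\chi$ and $\mathrm{Var}\,U\le V(\bar\chi)$. Chebyshev's inequality gives the first claim.

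The second claim uses only these two moments and the estimate
$$V(x)\le4\lambda(x+x^{3/2})+4\lambda^2(1+x).\tag{5}$$
Suppose $x$ belongs to the set in (1) and exceeds both $2U_+$ and $64\lambda/\alpha$. Then $x^2<4V(x)/\alpha$. By (5), $V(x)\le16\lambda x$ if $x\le1$, and $V(x)\le16\lambda x^2$ if $x>1$. The first case contradicts $x>64\lambda/\alpha$, and the second contradicts $\lambda<\alpha/64$.

Hence $u\le2U_++64\lambda/\alpha$. Finally, $\mathbb EU_+\le\bar\chi+\sqrt{V(\bar\chi)}\le C(\bar\chi+\lambda)$. ∎

*Proof of Theorem V.1.* The condition $\lambda_P\to0$ forces $N\to\infty$. Lemma IV.1, applied conditionally on the reference, therefore gives $\tau_n\to0$ in probability. The TV distance between the law of $([\theta],X_1,\dots,X_n)$ and the reference law is at most $\sqrt{n\chi_M}+\sqrt{\chi_P}$, which also tends to zero.

Fix $T$ and take $b=T/n$. Replacing $\theta$ by $[\theta]$ changes the truncated loss by at most $2\sqrt{bd}\,h=o_{\mathbb P}(1/n)$. By Lemma A.2,
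$$n[R_n(b)-b\tau_n]\ge n\,\mathrm{mmse}_n-C/\sqrt T-o_{\mathbb P}(1).$$
Since $T$ is arbitrary, $nh^2\to0$ and $c\le n\,\mathrm{mmse}_n\le C$, the theorem follows. ∎

## Appendix C. Tools for the Converses

### 1) Hidden states

A *hidden-state model* uses distributions $p_{\theta,\omega}$. The unobserved state $\omega$ is drawn independently for each record and is shared by its measurements. The same convention applies to the $n$ measurements given to an estimator. The following lemma is a purification argument in the spirit of [15].

**Lemma C.1.** Suppose $\pi$ has a density, and some estimator has risk below $\ell$ in a hidden-state model. Then every certificate has $\mathbb P(L\ge\ell)\le\delta$ in that model.

*Proof.* Project the estimator onto $\Theta$, so that its loss is bounded. Partition $\Theta$ into cells of mass at most $\eta$, and assign one independent state to each cell. Each assignment defines an ordinary model.

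The risk of the estimator in this model is a sum of independent terms. Its mean is below $\ell$ and its variance is at most $d^2\eta$. Thus, with probability tending to one as $\eta\to0$, the model has $\mathrm{mmse}_n<\ell$ and hence $\mathbb P(L\ge\ell)\le\delta$.

Averaged over assignments, the data can be coupled with the hidden-state data unless two $\theta_i$ share a cell. This has probability at most $N^2\eta$. Let $\eta\to0$. ∎

### 2) Clustered priors

Call a prior *$(r,\eta)$-clustered* if it has a density and is supported within distance $\eta$ of a set $S$ whose points are at least $r$ apart.

**Lemma C.2.** Let $\pi$ have density at most $\Lambda$. There is a constant $c_0\in(0,1]$ with the following property. Let $r=c_0N^{-2/d}$, $0<\eta<r/4$ and $F:\Theta^N\to[0,1]$. If $\int F\,d\tilde\pi^{\otimes N}\le1/4$ for every $(r,\eta)$-clustered $\tilde\pi$, then $\int F\,d\pi^{\otimes N}\le1/2$.

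*Proof.* Take a Poisson process of intensity $r^{-d}$ on $\mathbb R^d$, and delete every point that has another within distance $r$. The remaining set $S$ is Matérn's hard-core process. It is stationary, with intensity $\iota=e^{-v_d}r^{-d}$, where $v_d$ is the volume of the unit ball.

Let $\psi$ be a probability density supported in the ball of radius $\eta$. Put
$$\xi(\theta)=\iota^{-1}\sum_{z\in S}\psi(\theta-z),\qquad Z=\int\xi\,d\pi .$$
Then $\mathbb E\xi(\theta)=1$, and $\xi(\theta)$ depends only on Poisson points within $2r$ of $\theta$. Hence $\mathbb E\prod_i\xi(\theta_i)=1$ when the $\theta_i$ are pairwise more than $4r$ apart. The remaining tuples have $\pi^{\otimes N}$-mass at most $CN^2r^d$. Since $\xi\pi/Z$ is clustered whenever $Z>0$,
$$\int F\,d\pi^{\otimes N}\le CN^2r^d+\mathbb E\int F\prod_i\xi(\theta_i)\,d\pi^{\otimes N}\le Cc_0^d+\tfrac14\mathbb EZ^N .$$

Split $Z$ over at most $Cr^{-d}$ cubes of side $5r$. Each term lies in $[0,Cr^d]$, because $S$ is separated. The terms within each of the $2^d$ parity classes of cubes are independent. Hölder's inequality and Hoeffding's lemma give
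$$\mathbb EZ^N\le\mathbb Ee^{N(Z-1)}\le e^{CN^2r^d}=e^{Cc_0^d}.$$
Choose $c_0$ small. ∎

**Lemma C.3.** At every regular model, and for all $N,m,n,K$,
$$L^*\le(C/n)\exp(-cnN^{-4/d}).\tag{6}$$

*Proof.* Under a clustered prior, output the point of $S$ nearest to $\hat\theta$. The error is at most $\eta$ if $|\hat\theta-\theta|<r/4$, and it is always at most $2|\hat\theta-\theta|+\eta$. By (4) and Cauchy–Schwarz, the risk is at most $2\eta^2+(C/n)e^{-cnr^2}$.

Let $\ell$ exceed this value, and put $F=\mathbb P(L\ge\ell\mid\theta_1,\dots,\theta_N)$. Validity and Lemma C.2 give $\mathbb P_{\pi,p}(L\ge\ell)\le1/2<1-\delta$. Hence $L^*\le\ell$. Let $\eta\to0$. ∎

### 3) An unbiased code

**Lemma C.4.** Let $\mu:\Theta\to\mathbb R^k$ be continuous, with $|\theta-\theta'|\le\Lambda'|\mu(\theta)-\mu(\theta')|$. For $a>0$ and an integer $J\ge2$, put
$$\nu_l=\sum_{i=0}^l2^{di},\qquad s=a/\nu_J,\qquad b=24\Lambda'\sqrt k\,a,\qquad h=2^{-kJ}b .$$
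There are a perturbation $\Delta(\theta,\omega)\in[-a,a]^k$ with $\mathbb E_\omega\Delta=0$, and a decoder from $\mathbb R^k$ to the cells of the grid $h\mathbb Z^d$, with the following property. If
$$\|y-\mu(\theta)-\Delta\|_\infty<(j+1)s/2$$
for an integer $j\ge0$, then every point of the cell decoded from $y$ is within $Ch(j+1)2^{kj}$ of $\theta$. If $j=0$, that cell contains $\theta$. Here $C$ depends only on $d,k,\Lambda'$.

*Proof.* Use the scalar codebook
$$\mathcal C=\Big\{s\sum_{l=0}^Jx_l\nu_l:\ x_0,\dots,x_{J-1}\in\{0,\dots,2^d-1\},\ x_J\in\mathbb Z\Big\}.$$
Since $\nu_{l+1}=2^d\nu_l+1$, induction gives $\nu_l-(2^d-1)\sum_{i<l}\nu_i=l+1$. Two codewords whose highest differing digit is in position $l$ are therefore at least $(l+1)s$ apart.

*Encoding.* Write the $d$ coordinates of the cell index $\lfloor\theta/h\rfloor$ in base $2^k$. For each position $l<J$, regroup the $dk$ bits in that position as $k$ digits in base $2^d$. This assigns digits $x_0,\dots,x_{J-1}$ to each of $k$ coordinates. Letting $x_J$ vary gives a coset of $a\mathbb Z$ in $\mathcal C$.

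Round each $\mu_i(\theta)$ at random to one of the two neighboring points of its coset, preserving the mean. Let $\Delta$ be the rounding error.

*Decoding.* Round each $y_i$ to the nearest point of $\mathcal C$, and read off a cell index modulo $2^{kJ}$. The centers of the cells with this residue form a translate of $b\mathbb Z^d$. Output the cell whose center is nearest to a minimizer $\tilde\theta$ of $|y-\mu(\cdot)|$.

*Error.* Each decoded codeword is less than $(j+1)s$ from the true one. All digits in positions $l\ge j$ are therefore correct. Also,
$$|\tilde\theta-\theta|\le2\Lambda'\sqrt k\,\big(a+(j+1)s/2\big).$$

Suppose $j\le J-2$. Then $(j+1)s\le a$, so $|\tilde\theta-\theta|\le b/8$. Replace the lowest $j$ digits of the true index by the decoded ones. The resulting center is within sup-distance $h2^{kj}\le b/4$ of $\theta$, and hence within $3b/8$ of $\tilde\theta$. It is therefore the center that the decoder selects.

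Suppose $j\ge J-1$. The selected center is within sup-distance $b/2$ of $\tilde\theta$. The error is at most $C(j+1)b\le C(j+1)h2^{k(j+1)}$. ∎

## Appendix D. Proof of Theorem V.3

### 1) Upper estimate

We first build a hidden-state model for any scale $\sigma\in[n^{-1/2},\varepsilon]$. Apply Lemma C.4 to $\mu(\theta)=(p_\theta(1),\dots,p_\theta(k))$, for which $\Lambda'=2\Lambda\sqrt k$ works. Take $a=c_1\varepsilon$, and extend $\Delta$ by $\Delta_K=-\sum_{i\le k}\Delta_i$. For small $c_1$, $p_{\theta,\omega}=p_\theta+\Delta$ is a distribution.

*The perturbation is undetectable.* For $m=1$, the law of the data is unchanged. For $m\ge2$, let $\Delta'$ be an independent copy of $\Delta$ given $\theta$, and put $I=\sum_x\Delta_x\Delta'_x/p_\theta(x)$. Then $\mathbb EI=0$, $|I|\le Ca^2$ and $1+I\ge0$. By Hoeffding's lemma, the divergence of the hidden-state data from the true data satisfies
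$$1+\chi^2=\big(\mathbb E(1+I)^m\big)^N\le\big(\mathbb Ee^{mI}\big)^N\le e^{CNm^2a^4}=e^{Cc_1^4}.\tag{7}$$
Fix $c_1$ so that the TV distance is at most $1/8$.

*The perturbation is informative.* Choose the smallest $J\ge2$ with $\sqrt d\,h\le\frac12c_0M(\sigma)^{-1/d}$. Since $M(\sigma)^{-1/d}=\varepsilon(\sigma/\varepsilon)^{k/d}\le\varepsilon$ and $b\asymp\varepsilon$,
$$h\asymp M(\sigma)^{-1/d},\qquad s\asymp\varepsilon(h/b)^{d/k}\asymp\sigma .$$

Let $y$ be the empirical frequencies of the first $k$ symbols in $n$ measurements. Put $j=\lfloor2\|y-\mu(\theta)-\Delta\|_\infty/s\rfloor$. Hoeffding's inequality gives $\mathbb P(j\ge l)\le2ke^{-ns^2l^2/2}$. Since $ns^2\ge c$, any point $g$ of the decoded cell satisfies, for all $\theta$ and $\omega$,
$$\mathbb E\big[|g-\theta|^2\mathbf 1\{j\ge1\}\big]\le Ch^2\sum_{l\ge1}(l+1)^24^{kl}e^{-ns^2l^2/2}\le Ch^2e^{-cn\sigma^2}.\tag{8}$$

Take $\sigma=n^{-1/2}$. The total risk is at most $Ch^2$. For any larger $\ell$, Lemma C.1 and (7) give $\mathbb P_{\pi,p}(L\ge\ell)\le\delta+1/8<1-\delta$. Consequently,
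$$L^*\le CM(n^{-1/2})^{-2/d}=\frac Cn\max\{1,n\varepsilon^2\}^{-(k-d)/d}.\tag{9}$$
If $n^{-1/2}>\varepsilon$, then (9) follows from $L^*\le\mathrm{mmse}_n$. So (9) holds for all $N,m,n$. It proves the upper estimate when $\rho=n^{-1/2}$.

It remains to treat $\rho=\rho_N\ge n^{-1/2}$. If $\rho>\varepsilon$, then $\rho=N^{-2/d}$, and (6) gives the claim because $1/n\le\rho^2$.

If $\rho\le\varepsilon$, use the code with $\sigma=\rho$. Its cells have diameter at most $r/2$, with $r$ as in Lemma C.2. Under an $(r,\eta)$-clustered prior, at most one point of $S$ is within $\eta$ of any cell. Output that point for the decoded cell, or the cell center if there is none.

When $j=0$ the error is at most $\eta$. By (8), the risk is at most $2\eta^2+Ch^2e^{-cn\rho^2}$. Let $\ell$ exceed this value. In the hidden-state model, Lemma C.1 gives $\mathbb P(L\ge\ell)\le1/4$ under every clustered prior. Lemma C.2 then gives at most $1/2$ under $\pi$. By (7), the probability under the true model is at most $5/8<1-\delta$. Let $\eta\to0$.

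### 2) Lower estimate

We build a certificate from any regular model $(\hat\pi,\hat p)$ that is independent of $\mathcal D$ and satisfies
$$\mathbb E\int\chi^2(p_\theta\|\hat p_\theta)\,d\pi\le C\max\{\varepsilon,\rho\}^2,\qquad\mathbb E\chi^2(\pi\|\hat\pi)\le\gamma.\tag{10}$$
Here $\gamma\le1/2$ is a small constant chosen below. The choice $(\hat\pi,\hat p)=(\pi,p)$ proves the theorem. Corollary V.4 uses a learned choice.

*Measurement test.* For $m\ge2$, compute $u_M$ with $q_i=\hat p_{\theta_i}$ and $\kappa=\Lambda K$, so that $\lambda_M=\sqrt{\Lambda K}\,\varepsilon^2$. Test whether $u_M\le A\max\{\varepsilon,\rho\}^2$. For large constants $A$ and $N_0$, Lemma IV.1 and Markov's inequality show that the test passes under $(\pi,p)$ with probability at least $1-\delta/2$. For $m=1$, omit the test and take $A=1$.

*Covering.* Let $\mathcal T$ be the set of distributions within squared Hellinger distance $8A\max\{\varepsilon,\rho\}^2$ of some $\hat p_\theta$. For $m=1$ this is the whole simplex.

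Let $\sigma\in[\rho,1]$, and cover $\Theta$ by $C\max\{\sigma,\varepsilon\}^{-d}$ cubes of side $\max\{\sigma,\varepsilon\}$. The square-root map sends the corresponding parts of $\mathcal T$ to subsets of the $k$-dimensional unit sphere with diameter at most $C\max\{\sigma,\varepsilon\}$. Each splits into $C\max\{1,\varepsilon/\sigma\}^k$ sets of diameter at most $\sigma$. Thus $\mathcal T$ splits into at most $J=\lceil CM(\sigma)\rceil$ sets of Hellinger diameter at most $\sigma$.

Take $\sigma=\min\{1,C_2\rho\}$, where $C_2\ge1$. Then $J\le C(1+C_2^{-d}N^2)$, with $C$ independent of $C_2$.

*Prior test.* Let $h$ be the largest reciprocal of an integer with $2^dJ\Lambda h^d\le1/8$. Put $w=(1-\gamma)\hat\pi_h+\gamma h^d$, so that $w\le\Lambda h^d$. Test whether $u_P\le1/64$. We have
$$\mathbb E\chi_P\le4\gamma,\qquad\lambda_P^2\le C(N^{-2}+C_2^{-d})/\gamma.$$
Choose $\gamma$ small, and then $C_2$ and $N_0$ large. By Lemma IV.1, this test also passes with probability at least $1-\delta/2$.

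*The certificate.* If the tests pass, output
$$\ell=h^2e^{-2n\sigma^2}/16\ge cM(\rho)^{-2/d}e^{-Cn\rho^2}.$$
Otherwise output zero.

To check validity, take an arbitrary model $(\pi',p')$. The events in the proof of Theorem IV.2, now with $H_\theta=H(p'_\theta,\hat p_\theta)$, hold together with probability at least $1-\delta$. Suppose they hold and the tests pass. Then at most one eighth of the $p'_{\theta_i}$ lie outside $\mathcal T$, and Markov's inequality for the empirical law of $H_\theta^2$ gives
$$\pi'\{p'_\theta\in\mathcal T\}\ge7/8-t_N\ge3/4.$$
For $m=1$ this mass is one. Any $2^dJ$ cells have $\pi'$-mass at most $1/8+\sqrt{u_P}\le1/4$. Lemma A.1 gives $\mathrm{mmse}_n\ge\ell$. ∎

## Appendix E. Proofs of Theorem V.2 and Corollary V.4

### 1) Theorem V.2(a)

Since $N/n^{d/4}\to\infty$, we can choose $h$ with $nh^2\to0$ and $h^{-d/2}/N\to0$. Take
$$q_{[\theta]}=p_{[\theta]},\qquad w=(1-\gamma)\pi_h+\gamma h^d,$$
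where $\gamma\to0$ slowly enough that $\lambda_P\to0$. Then $\chi_M\le\Lambda^2dh^2$ and $\chi_P\le\gamma/(1-\gamma)$. Also $n\lambda_M\le(n/m)\sqrt{\Lambda K/N}\to0$. Apply Theorems IV.2 and V.1.

### 2) Theorem V.2(b)

We must show that $nL^*\to0$, and we may pass to subsequences. If $N/n^{d/4}\to0$, use (6). Otherwise we may assume that $m=1$ or $Nm^2/(Kn^2)\to0$. If $K$ is constant, then $n\varepsilon^2\to\infty$ and $k>d$, so (9) applies.

The remaining case is $K\to\infty$. We hide a code in a random direction, using paired signs as in [17] and the second-moment method [16].

*The direction.* Let $K'=\lfloor K/2\rfloor$, and draw independent fair signs $z_1,\dots,z_{K'}$. Put $v(2j-1)=z_j=-v(2j)$, with $v(K)=0$ if $K$ is odd. For $|a|\le1/(2\Lambda)$, the vector $p_\theta+av/(2K')$ is a distribution. Under it, the means of $\phi$ and $v$ are
$$\mathbb E_\theta\phi+a\zeta\quad\text{and}\quad\mathbb E_\theta v+a,\qquad\text{where }\zeta=\frac1{2K'}\sum_x\phi(x)v(x).$$
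Since $\mathbb E|\zeta|^2\le1/K'$, we have $|\zeta|\le1/(2\Lambda^2)$ with probability tending to one. Call such $z$ *good*.

Let $D_\phi$ and $D_v$ be the distances between these means at $(\theta,a)$ and $(\theta',a')$. For good $z$, conditions 4 and 3 give, respectively,
$$|\theta-\theta'|\le\Lambda D_\phi+\frac{|a-a'|}{2\Lambda},\qquad|a-a'|\le D_v+\Lambda|\theta-\theta'|.$$
Hence $|\theta-\theta'|+|a-a'|\le C(D_\phi+D_v)$. As in (4), a minimum-distance estimator has error $E=|\hat\theta-\theta|+|\hat a-a|$ with $\mathbb EE^4\le C/n^2$, uniformly in $K$.

*The code.* Fix an integer $T\ge2$, and use cells of side $1/(T\sqrt n)$. Reduce each coordinate of the cell index modulo $T^2$, and number the resulting labels $l(\theta)\in\{1,\dots,T^{2d}\}$. With a fair sign $\omega$ as hidden state, set
$$a=\omega\,l(\theta)\,T/\sqrt n .$$
Then $|a|\le a_0:=T^{2d+1}/\sqrt n$, which is admissible for large $n$.

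Decode the label by rounding $|\hat a|\sqrt n/T$ to the nearest label. Output the center with that label nearest to $\hat\theta$. Centers with a common label have period $T/\sqrt n$. The cell is therefore correct if $E<T/(4\sqrt n)$, and otherwise the error is at most $CE$. For good $z$, the risk is at most
$$\frac d{T^2n}+C\,\frac n{T^2}\,\mathbb EE^4\le\frac{C_3}{T^2n}.$$

*Undetectability.* For $m=1$ the data law is unchanged. Otherwise, average the data law over $z$. For an independent copy $z'$, put
$$S_\theta=\sum_x\frac{v(x)v'(x)}{4K'^2p_\theta(x)}=\sum_jz_jz_j'c_j(\theta),\qquad0\le c_j(\theta)\le2\Lambda/K'.$$
Let $a'$ be the amplitude obtained from an independent state $\omega'$. Since $aa'$ is symmetric given $\theta$,
$$\mathbb E_{\omega,\omega'}(1+aa'S_\theta)^m\le\cosh(ma_0^2S_\theta)\le e^{m^2a_0^4S_\theta^2/2}.$$

Put $\beta=Nm^2a_0^4$, which is $o(K)$. By Jensen's inequality, the divergence of the averaged law from the true data law satisfies
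$$1+\chi^2=\mathbb E_{z,z'}\big[\mathbb E_{\theta,\omega,\omega'}(1+aa'S_\theta)^m\big]^N\le\mathbb E\,e^{\beta S_\theta^2/2}\le\Big(1-\frac{4\Lambda^2\beta}{K'}\Big)^{-1/2}\to1.$$
The last inequality follows by writing $e^{\beta S^2/2}=\mathbb E_Ge^{\sqrt\beta GS}$ for a standard Gaussian $G$ and averaging over the signs first.

By Lemma C.1 applied to each good $z$,
$$\mathbb P_{\pi,p}\big(L\ge2C_3/(T^2n)\big)\le\delta+o(1),$$
uniformly over certificates. Thus $\limsup nL^*\le2C_3/T^2$ for every $T$. ∎

### 3) Corollary V.4

We use the following result [20, Theorem 3]. Let a $D$-dimensional subspace of $L^2(\pi)$ have an orthonormal basis $f_j$ with $\sup_\theta\sum_jf_j(\theta)^2\le c_rN/\log N$, where $r>0$ and $c_r$ depends only on $r$. Let the regression function be bounded by one, with conditional noise variance at most $s^2$. Then truncated least squares has expected squared $L^2(\pi)$ error at most
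$$C\big(\text{squared approximation error}+N^{-r}+s^2D/N\big).$$

Put $\eta=\varepsilon^2+N^{-4/d}$. For each symbol, regress its frequency within a record on $\theta$, using piecewise cubic polynomials on cubes of side about $\eta^{1/8}$. The squared approximation error is at most $C\eta$, and $s^2\le1/m$.

The dimension satisfies $D\le C\eta^{-d/8}\le C\sqrt N$. The basis sum is at most $CD$, because the prior density is bounded above and below. Also $s^2D/N\le C/(m\sqrt N)\le C\eta$. With $r=4/d$ and $N$ large, the expected squared error is therefore at most $C\eta$.

A histogram estimates the Lipschitz prior density with expected squared $L^2$ error tending to zero, uniformly over $\mathcal S$. Replace the two estimates by nearly closest admissible functions in $L^2(\Theta)$. This changes the errors by a constant factor and gives $(\hat\pi,\hat p)\in\mathcal S$ with
$$\mathbb E\int\chi^2(p_\theta\|\hat p_\theta)\,d\pi\le C\eta,\qquad\mathbb E\chi^2(\pi\|\hat\pi)\to0.$$

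Since $\rho\ge N^{-2/d}$, condition (10) holds for large $N$. This gives the lower estimate in (3).

If $N/N_*\to\infty$, then $n\eta\to0$. Use $(\hat\pi,\hat p)$ in place of $(\pi,p)$ in part 1. Then $\mathbb E\chi_M\le C(\eta+h^2)$ and $\mathbb E\chi_P\to0$, so Theorem V.1 applies. Both certificates are valid conditionally on the training records, whatever the true model. ∎

## Appendix F. Unquantized Measurements

*Proof of Proposition V.5.* Draw $w_1,\dots,w_T$ independently from the noise density, and let the new noise law be uniform on these points. The set $\mathcal M(\Theta)$ is Lebesgue null, because $k>d$. So, almost surely and for $\pi$-almost every $\theta$,
$$\mathcal M(\theta)+w_i-w_j\notin\mathcal M(\Theta)\quad\text{for all }i\ne j.$$
One measurement then determines $\theta$. Hence $\mathrm{mmse}_n=0$ and $\mathbb P(L>0)\le\delta$ in the new model.

Averaged over the $w_i$, the data have the original law unless a noise point is used twice. This has probability at most $(Nm)^2/T$. Let $T\to\infty$. ∎

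*Proof of Theorem V.6.* Constants may now depend on $k$ and $B$. The sample mean is sub-Gaussian, so matching means gives a pilot satisfying (4). Appendix A and Lemmas C.1–C.3 then hold with the same proofs.

*(b)* Apply Lemma C.4 to $\mu(\theta)=\mathbb E_\theta X$ with $a=c_1\varepsilon$, and replace $Y$ by $Y+\Delta$. For small $c_1$, we have $|Y+\Delta|\le B$.

Given $\theta$ and the $m$ values of $Y$, the likelihood ratio of a record has second moment $\mathbb Ee^{m\langle\Delta,\Delta'\rangle}\le e^{Cm^2a^4}$. Discarding the values of $Y$ cannot increase the divergence, so the bound in (7) holds. The sample mean satisfies the tail bound used in (8), with different constants. Hence (9) holds. Together with (6), it proves (b).

*(a)* We replace $u_M$ by a Hermite statistic. Let $J=\lceil\log n\rceil$. Let $\Psi$ be the vector of orthonormal Hermite polynomials $h_\beta$ of total degree $|\beta|\le J$.

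In one dimension, the expansion $\mathrm{He}_j(y+Z)=\sum_i\binom jiy^i\mathrm{He}_{j-i}(Z)$ gives
$$\mathbb Eh_j(y+Z)=\frac{y^j}{\sqrt{j!}},\qquad\mathbb Eh_j(y+Z)^2=\sum_i\binom ji\frac{y^{2i}}{i!}\le e^{2|y|\sqrt j}.$$
Throughout $\mathcal G$, therefore,
$$\mathbb E|\Psi|^2\le\Gamma:=(J+1)^ke^{2B\sqrt J}=n^{o(1)}.$$

For two measurement densities $p,q$ allowed in $\mathcal G$, put $D(p,q)=|\mathbb E_p\Psi-\mathbb E_q\Psi|^2$. Cauchy–Schwarz gives $D\le4\Gamma H^2$.

For the reverse comparison, let $\varphi$ be the standard Gaussian density. Parseval's identity and $\sum_{|\beta|=j}y^{2\beta}/\beta!=|y|^{2j}/j!$ give
$$\int\frac{(p-q)^2}\varphi\le D+4\sum_{j>J}\frac{B^{2j}}{j!}\le D+Cn^{-2}.$$
Let $R=B+\sqrt k+2\sqrt{\log n}$. Both laws put mass at most $n^{-2}$ outside the ball of radius $R$. Inside it, $q\ge\varphi e^{-BR-B^2/2}$. Hence
$$H^2(p,q)\le\Gamma'\big(D(p,q)+n^{-2}\big),\qquad\Gamma'=Ce^{BR}=n^{o(1)}.\tag{11}$$

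Take a reference whose measurement densities are allowed in $\mathcal G$. Define $U$ as the average, over $i$ and $j\ne l$, of
$$\langle\Psi(X_{ij})-\mathbb E_{q_i}\Psi,\ \Psi(X_{il})-\mathbb E_{q_i}\Psi\rangle .$$
Given the parameters, its mean is $\bar D=N^{-1}\sum_iD(p_{\theta_i},q_i)$. Its linear and degenerate parts have total variance at most
$$\frac{4\Gamma\bar D}{Nm}+\frac{4\Gamma^2}{Nm^2}\le4\lambda\bar D+4\lambda^2,\qquad\lambda=\frac\Gamma{m\sqrt N}.$$

Define $u$ by (1) with $V(x)=4\lambda x+4\lambda^2$. This $V$ satisfies (5), so Lemma IV.1 holds with $\bar D$ in place of $\bar\chi$. Put $u_M=\Gamma'(u+n^{-2})$. By (11), the proof of Theorem IV.2 shows that (2) is valid over $\mathcal G$.

Finally, take $h^2\asymp n^{-1-\gamma/d}$ and $q_{[\theta]}=p_{[\theta]}$. Then $h^{-d/2}/N\to0$, so $w$ can be chosen as in Appendix E with $\chi_P+\lambda_P\to0$. Moreover,
$$\mathbb E[nu_M]\le n^{1+o(1)}\Big(h^2+\frac1{m\sqrt N}+n^{-2}\Big)\to0,$$
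and $nH^2(p_\theta,q_{[\theta]})\le Cnh^2\to0$. Both $\tau_n$ and the TV distance to the reference thus tend to zero. The proof of Theorem V.1 gives $L_n\ge(1-o_{\mathbb P}(1))\,\mathrm{mmse}_n$. ∎
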